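# One Estimate for All Linear Functionals: The Price of Attaining the Hellinger Modulus

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Over a compact convex class $\mathbf F$ of densities, the minimax error for a continuous linear functional $T$ is of the order of its Hellinger modulus at $n^{-1/2}$. The estimator that achieves this depends on $T$. We ask whether a single density estimate, plugged into every linear functional, can achieve it for all of them. The *price* of $\mathbf F$ is the smallest factor by which such an estimate must, for some functional, exceed the modulus in maximum root mean square error.

For densities on the line with bounded Fisher information the price is at most 13, at every sample size.

For decreasing densities on $[0,1]$ with $\|f'\|_p\le c$, the price is of exact order $n^{\alpha(p)}$, where

$$\alpha(p)=\frac{2-p}{6p+12}\quad(1\le p\le2),\qquad \alpha(p)=\frac{p-2}{10p-4}\quad(2\le p\le\infty).$$

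In particular it is of order $n^{1/18}$ for bounded decreasing densities, and $n^{1/10}$ when the slope is also bounded. For $p<2$, affine estimates lose a further power of $n$, although they are minimax to within a constant for each functional separately. Every estimate that is itself decreasing pays at least a multiple of $n^{1/6}(\log n)^{-1/3}$. This covers minimum distance estimates in any distance chosen independently of the functional.

**AMS subject classifications:** Primary 62G20, secondary 62G07, 62C20.

**Key Words and Phrases:** Linear functionals, Modulus of continuity, Hellinger distance, Plug-in estimates, Decreasing densities, Fisher information.

## 1. Introduction

### 1.1. Background

Let $X_1,\dots,X_n$ be i.i.d. from an unknown $F\in\mathbf F$ with density $f$, and let $H(F,G)=\|\sqrt f-\sqrt g\|_2$. Donoho and Liu (1987) introduced the modulus

$$b_T(\varepsilon;F_0)=\sup\{|T(F)-T(F_0)|:\ F\in\mathbf F,\ H(F,F_0)\le\varepsilon\}$$

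and showed that its value at $\varepsilon=n^{-1/2}$ limits the accuracy with which $T(F)$ can be estimated. We write

$$\omega_n(T)=\sup_{F_0\in\mathbf F}b_T(n^{-1/2};F_0).$$

For an upper bound they projected the empirical distribution onto $\mathbf F$ in Kolmogorov–Smirnov distance and applied $T$ to the result. This attains the Kolmogorov–Smirnov modulus, which can be much larger than the Hellinger modulus. They called the difference the *attainability gap*.

For linear functionals on convex classes the gap was closed by Donoho and Liu (1991), with refinements by Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). Suppose that $\mathbf F$ is convex and compact in $L_1$, and that $T(F)=\int\psi\,dF$ with $\psi$ bounded. By Theorem 1 and Proposition 3 of the last paper, the minimax root mean square error lies between $\omega_n(T)/6$ and $\omega_n(T)$. Sample averages $n^{-1}\sum\phi(X_l)$ suffice for the upper bound.

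These results give up one feature of the original construction. The minimum distance estimate was computed once, before any functional had been named. The optimal $\phi$ must be computed afresh for each $T$, and the resulting estimates of $T_1$, $T_2$ and $T_1+T_2$ need not add up.

### 1.2. The question

Can the attainability gap be closed by one estimate? If not, how much of it remains?

Write $T_\psi(F)=\int\psi\,dF$. A *plug-in rule* assigns to every bounded measurable $\psi$ a statistic $\hat T(\psi)$ that depends linearly on $\psi$. Any estimate $\hat F$, even a signed measure, gives the rule $\hat T(\psi)=\int\psi\,d\hat F$. The *price of the rule* is the least $\lambda$ such that

$$\sup_{F\in\mathbf F}\sqrt{E_F\big(\hat T(\psi)-T_\psi(F)\big)^2}\ \le\ \lambda\,\omega_n(T_\psi)\qquad\text{for all bounded }\psi. \tag{1.1}$$

The *price of the class*, $\Pi_n(\mathbf F)$, is the infimum of this quantity over all rules.

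Each functional in (1.1) is compared with its own modulus, and the expectation is taken for one functional at a time. The price therefore contains no charge for multiple comparisons.

### 1.3. The answers

Section 4 of Donoho and Liu (1987) treats three kinds of class: decreasing densities, decreasing densities with bounded slope, and densities with bounded Fisher information. We find the order of the price for each. The first two are taken on $[0,1]$ and bounded, and are the cases $p=1$ and $p=\infty$ of a scale $\mathbf D_p$ defined by $\|f'\|_p\le c$.

| Class | Best rule | Best affine rule | Best decreasing estimate, up to $(\log n)^{1/3}$ |
|---|---|---|---|
| Bounded Fisher information | $O(1)$ | $O(1)$ | not applicable |
| $\mathbf D_1$ | $n^{1/18}$ | $n^{1/6}$ | $n^{1/6}$ |
| $\mathbf D_2$ | $1$ | $1$ | $n^{1/6}$ |
| $\mathbf D_\infty$ | $n^{1/10}$ | $n^{1/10}$ | $n^{1/6}$ |

The classes $\mathbf D_p$ are nested, and all have the familiar rate $n^{-1/3}$ for estimating the whole density. So the price is not monotone in the class, and it cannot be read off from the global rate.

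### 1.4. Earlier work

The closest work is that of Bickel and Ritov (2003). They showed that an estimate which is minimax for a global loss cannot in general also be efficient for all bounded linear functionals. The conflict there is with the global loss, since the empirical distribution meets the second requirement by itself. We impose no global loss, and the conflict is among the linear functionals themselves.

Positive results for particular families of functionals include those of Goldstein and Messer (1992), who use undersmoothing, and of Söhl (2015) for the Grenander estimate. In Gaussian regression over an ellipsoid, the minimax linear estimates of linear functionals come from smoothing splines (Speckman 1979, Li 1982). Theorem 3.1 is a Hellinger counterpart of that fact.

Our lower bounds are trade-offs between bias and variance, in the tradition of Low (1995) and Derumigny and Schmidt-Hieber (2023). The failure of linear methods for $p<2$ is well known under global losses (Donoho and Johnstone 1998), as is its repair by local bandwidths (Lepski, Mammen and Spokoiny 1997). Here it arises in a problem where linear methods are nearly optimal for every individual loss.

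## 2. Preliminaries

A rule is *affine* if every $\hat T(\psi)$ has the form $n^{-1}\sum_l\phi_\psi(X_l)$. Kernel estimates and histograms with nonrandom tuning are affine.

The lower bounds use the following variant of the inequality of Chapman and Robbins (1951). It bounds the variance at one density by the change of mean between two others, which may be much closer to each other than to the first.

**Lemma 2.1.** *Let $f>0$, $f_+$ and $f_-$ be densities, and let $Y$ be a statistic with finite variance under $f$. Suppose either that $\int(f_\pm-f)^2/f\le1/n$ for both signs, or that $Y=n^{-1}\sum\phi(X_l)$. Then*

$$(E_{f_+}Y-E_{f_-}Y)^2\le 2e\,n\operatorname{Var}_f(Y)\int\frac{(f_+-f_-)^2}{f}.$$

**Proof.** For a sample average this is the Cauchy–Schwarz inequality. Otherwise put $a_\pm=f_\pm/f-1$ and $\Lambda_\pm=\prod_l(1+a_\pm(X_l))$. When the products are expanded, terms indexed by different subsets of the sample are orthogonal under $f$. With norms taken in $L_2(f)$ and its tensor powers,

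$$E_f(\Lambda_+-\Lambda_-)^2=\sum_{j\ge1}\binom nj\|a_+^{\otimes j}-a_-^{\otimes j}\|^2\le\sum_{j\ge1}\frac{n^j}{j!}\,\frac{j^2}{n^{j-1}}\|a_+-a_-\|^2=2e\,n\|a_+-a_-\|^2.$$

Now apply Cauchy–Schwarz to $E_f[(Y-E_fY)(\Lambda_+-\Lambda_-)]$. ∎

Short proofs are given as we go. The longer ones are in section 7.

## 3. Densities with bounded Fisher information

Let $I(f)=4\int((\sqrt f)')^2$, and let $\mathbf I_c$ be the convex class of densities on $\mathbf R$ with $I(f)\le c$. These densities are bounded and continuous. We may therefore allow all functionals

$$T(F)=\int\psi f\,dx+\int f\,d\nu, \tag{3.1}$$

with $\psi$ bounded and $\nu$ a finite signed measure. The density at a point is one of them. Put

$$\hat f(x)=\frac1n\sum_{l=1}^nK(x-X_l),\qquad K(x)=\frac1{2h}e^{-|x|/h},\qquad h=(nc)^{-1/2}.$$

The kernel has the shape of the extremal perturbation for $f(0)$ in Theorem 4.5 of Donoho and Liu (1987). It turns out to serve for every linear functional.

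**Theorem 3.1. (Attainability)** *For every $n\ge1$, every $F\in\mathbf I_c$ and every $T$ of the form (3.1),*

$$\sqrt{E_F(T(\hat f)-T(f))^2}\le13\,\omega_n(T).$$

*If $\rho=\sqrt{I(f)/c}<1$, then also*

$$\sqrt{E_F(T(\hat f)-T(f))^2}\le\frac6{1-\rho}\,b_T(n^{-1/2};F).$$

Thus $\Pi_n(\mathbf I_c)\le13$. The second bound shows that the same estimate attains the modulus at the true distribution.

**Proof.** Write $\varepsilon=n^{-1/2}$ and $v=K*f$. The functionals $I$ and $H^2$ are convex, and $H^2(f(\cdot-y),f)\le y^2I(f)/4$. Hence

$$I(v)\le\rho^2c,\qquad H^2(v,f)\le h^2I(f)/2\le\rho^2\varepsilon^2.$$

So the bias $T(v)-T(f)$ is at most $b_T(\varepsilon;F)$ in absolute value.

The variance is $\varepsilon^2\sigma^2$, where $\sigma^2=E_F\phi^2$ and $\phi(x)=T(K(\cdot-x))-T(v)$. We exhibit $\varepsilon\sigma$, up to a constant, as a change in $T$ between two smooth densities. Assume $\sigma>0$. Replacing $T$ by $-T$ if necessary, assume also that the positive part of $\phi$ satisfies $E_F\phi_+^2\ge\sigma^2/2$. For $0<a<1$ let

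$$g=a\varepsilon\,\frac{\phi_+-E_F\phi_+}{(E_F\phi_+^2)^{1/2}},\qquad u=K*((1+g)f).$$

Then $g\ge-a$, $E_Fg=0$ and $E_Fg^2\le a^2\varepsilon^2$. So $u$ is a density, $u\ge(1-a)v$, and

$$H(u,v)\le H((1+g)f,f)\le a\varepsilon,\qquad T(u)-T(v)=E_F(g\phi)\ge a\varepsilon\sigma/\sqrt2. \tag{3.2}$$

Since $|K'|=K/h$, Cauchy–Schwarz gives $(u'-v')^2\le h^{-2}\,v\cdot K*(g^2f)$. Therefore $\int(u'-v')^2/v\le a^2c$, and

$$I(u)\le c\,\frac{(\rho+a)^2}{1-a}.$$

For the second bound take $a=(1-\rho)/2$, so that $\rho+a=1-a$. Then $u$ and $v$ both lie in $\mathbf I_c$, within Hellinger distance $\varepsilon$ of $f$. By (3.2), $\varepsilon\sigma\le4\sqrt2\,b_T(\varepsilon;F)/(1-\rho)$. Adding the squared bias gives the claim, as $1+32<6^2$.

For the first bound take $a=1/3$, so that $I(u)\le8c/3$. Let $g_0$ be a normal density with $I(g_0)=c/6$. Then $(u+2g_0)/3$ and $(v+2g_0)/3$ lie in $\mathbf I_c$ and are within $\varepsilon$ of each other. By (3.2), $\varepsilon\sigma\le9\sqrt2\,\omega_n(T)$, and $1+162<13^2$. ∎

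## 4. Decreasing densities

Fix $c>0$ and $1\le p\le\infty$. Let

$$\mathbf D_p=\{\text{nonincreasing densities } f \text{ on }[0,1]\text{ with }\|f'\|_p\le c\}.$$

For $p>1$ the densities are absolutely continuous. For $p=1$ jumps are allowed, and $\|f'\|_1$ means total variation on $(0,1)$. Every member of $\mathbf D_p$ is bounded by $M=1+c$. We put $\kappa=\min(c/3,1/4)$.

From now on $C$ denotes a constant depending only on $p$ and $c$, and $\asymp$ means equality up to such constants for large $n$. Expressions in $p$ are read as limits at $p=\infty$.

### 4.1. The modulus and the price

The modulus can be found for all linear functionals at once. Define

$$\|u\|_*=\|u'\|_p+\sqrt n\,\|u\|_2,\qquad N(\psi)=\sup\Big\{\int\psi u:\ \int u=0,\ \|u\|_*\le1\Big\}.$$

**Theorem 4.1. (Modulus)** *On $\mathbf D_p$, $\ \kappa N(\psi)\le\omega_n(T_\psi)\le CN(\psi)$.*

**Proof.** For $f,g\in\mathbf D_p$ we have $\|f'-g'\|_p\le2c$ and $\|f-g\|_2\le2\sqrt M\,H(f,g)$. This gives the upper bound.

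Conversely, let $\int u=0$ and $\|u\|_*\le1$. Splitting $u'$ by sign, write $u=u_1-u_2$, where each $u_i$ is nonincreasing with mean zero and $\|u_i'\|_p\le1$. Then $|u_i|\le1$. The densities $1+\kappa u_i$ belong to $\mathbf D_p$ and are at least $3/4$, so their Hellinger distance is at most $\kappa\|u\|_2\le n^{-1/2}$. ∎

**Theorem 4.2. (Price)** *For $1\le p\le\infty$,*

$$\Pi_n(\mathbf D_p)\asymp n^{\alpha},\qquad \alpha=\alpha(p)=\begin{cases}\dfrac{2-p}{6p+12},&1\le p\le2,\\[2ex]\dfrac{p-2}{10p-4},&2\le p\le\infty.\end{cases}$$

*The upper bound is attained by an estimate that is always a probability density.*

**Corollary.** *For fixed $B>1$, the price of the class of nonincreasing densities on $[0,1]$ bounded by $B$ is of order $n^{1/18}$.*

Indeed, this class lies between the classes $\mathbf D_1$ with $c=B-1$ and $c=B$, whose moduli are equivalent by Theorem 4.1.

The exponent $1/18$ can be understood informally from a staircase with $n^{1/3}$ steps of height $n^{-1/3}$. The data do not locate a step more closely than the spacing between steps. Smoothing at a finer scale $h$ leaves a squared $L_2$ bias of $n^{-1/3}h$. The functional aligned with this bias has squared error $n^{2/3}h$ times its squared modulus.

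On the other hand, a function $\psi=\pm1$ with mean zero on each cell of length $h$ has modulus $O(h)$, because monotonicity nearly determines $T_\psi$. The smoother estimates it with variance about $1/n$, for a squared ratio of $1/(nh^2)$. The two ratios agree at $h=n^{-5/9}$, where both equal $n^{1/9}$.

Theorem 4.2 follows from Theorems 4.3 and 4.4 below.

### 4.2. The lower bound

The least favorable densities are linear except in $r$ windows of width $w$. In each of these the whole decrease is concentrated in one cell of width $h$.

**Theorem 4.3. (Lower Bound)** *Let $h\le w\le1/r\le1$ be integer powers of 2 with $(w/h)(rh)^{1/p}\le1$, and put $m=\max(2,\,3-2/p)$. Let a plug-in rule have price $\lambda$ on $\mathbf D_p$. If $nw^3\le1$, or if the rule is affine, then*

$$\lambda^2\ge C^{-1}\min\Big\{nrw^2h,\ \frac1{nh^m}\Big\}. \tag{4.1}$$

In applying this theorem we round the stated values down to powers of 2.

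For $p\ge2$ take $w=h=n^{-2p/(5p-2)}$ and $r=1/h$.

For $p<2$ take $w=n^{-1/3}$, $h=n^{-1/2-\alpha}$, and then $r=h^{p-1}w^{-p}$. Here $r\le1/w$, and $r\asymp n^{(4-p)/(3p+6)}$ exceeds 1 for large $n$.

In each case $nw^3\le1$, and both terms in (4.1) are of order $n^{2\alpha}$. This proves the lower bound in Theorem 4.2.

### 4.3. Attainability

We use the exponential kernel of section 3, adapted to the interval and given a variable bandwidth. A related smoother appears in Botev, Grotowski and Kroese (2010).

Let $h(x)>0$ be Lipschitz on $[0,1]$ with $|h'|\le1/2$. For a finite signed measure $\mu$, let $u=S\mu$ be the unique element of the Sobolev space $W^{1,2}[0,1]$ such that

$$\int(u\varphi+h^2u'\varphi')\,dx=\int\varphi\,d\mu\qquad\text{for all }\varphi\in W^{1,2}[0,1]. \tag{4.2}$$

Taking $\varphi=1$ and $\varphi=\min(u,0)$ shows that $S$ maps probability measures to probability densities.

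**For $p\ge2$**, apply $S$ to the empirical distribution, with the constant bandwidth $h=n^{-2p/(5p-2)}$.

**For $p<2$**, choose the bandwidth from the empirical distribution $\tilde F$ of the first $\lfloor n/2\rfloor$ observations. Let $L$ be the largest integer with $2^L\le n^{2/(9p-6)}$, and let $\gamma=2(2-p)/3$. For $0\le i\le L$ put

$$w_i=\frac{2^{-i}}{\lfloor n^{1/3}\rfloor},\qquad h_i=\tfrac12\,2^{-\gamma i}n^{-1/2-\alpha},\qquad s_i=(nw_i)^{-1/2},\qquad t_i=18\,i\,s_i.$$

At level $i$, divide $[0,1]$ into cells $Q$ of length $w_i$. Call $Q$ *interior* if both $Q-2w_i$ and $Q+2w_i$ lie in $[0,1]$, and in that case let

$$\hat D_Q=\frac{\tilde F(Q-2w_i)-\tilde F(Q+2w_i)}{w_i}.$$

*Mark* all cells of level 0, all cells that are not interior, and all interior cells with $\hat D_Q>t_i$. Set

$$h(x)=\min\{h_i+\tfrac12\operatorname{dist}(x,Q):\ 0\le i\le L,\ Q\text{ marked at level }i\}. \tag{4.3}$$

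Apply the resulting $S$ to the empirical distribution of the remaining observations.

**Theorem 4.4. (Attainability)** *For $n\ge2$, this estimate has price at most $Cn^{\alpha(p)}$ on $\mathbf D_p$.*

Monotonicity enters through $\hat D_Q$. The fall of $f$ inside a cell cannot be estimated directly, but it is bounded by the difference of the averages on either side, and that difference can be estimated.

## 5. Comparison with other procedures

### 5.1. Affine rules

For a single functional on $\mathbf D_p$, restricting to affine estimates costs at most a factor of 6. For all functionals together it can cost a power of $n$.

**Theorem 5.1.** *The least price of an affine rule on $\mathbf D_p$ is of order*

$$n^{|p-2|/(10p-4)}.$$

*Thus affine rules have the optimal order of price if and only if $p\ge2$.*

On $\mathbf D_1$, the best affine price is of the order of the cube of the best price.

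### 5.2. Minimum distance estimates

One might hope to close the attainability gap by replacing the Kolmogorov–Smirnov distance with a better one. On $\mathbf D_p$ no single choice can do so, even if it depends on $n$.

**Theorem 5.2.** *Let $1\le p\le\infty$, and let the estimate $\hat f$ always be a nonincreasing integrable function. For large $n$, its price on $\mathbf D_p$ is at least $C^{-1}n^{1/6}(\log n)^{-1/3}$.*

This applies to minimum distance estimates, to the Grenander estimate, and to the posterior mean under any prior on $\mathbf D_p$. It holds even for $p=2$, where an unconstrained estimate has bounded price.

The exponent $1/6$ is sharp. The class $\mathbf D_p$ has Hellinger entropy $O(1/\varepsilon)$, so by Birgé (1983) there is an estimate $\hat f\in\mathbf D_p$ with $E\|\hat f-f\|_2^2\le Cn^{-2/3}$. For this estimate $E\|\hat f-f\|_*^2\le Cn^{1/3}$, and Theorem 4.1 bounds its price by $Cn^{1/6}$.

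## 6. Discussion

### 6.1. Fixed functionals

The worst $\psi$ in (1.1) may change with $n$. The loss also appears for fixed functionals, once irregular ones are admitted.

Give the space $\{u:\int u=0,\ \|u'\|_p<\infty\}$ the norm $\|u'\|_p$. Let $\mathcal T$ be the closure, in its dual, of the functionals $u\mapsto\int\psi u$ with $\psi$ bounded. We regard $T\in\mathcal T$ as the functional $f\mapsto T(f-1)$. For $p>1$ this includes the density at a point, up to an additive constant. By Fatou's lemma, Theorem 4.4 extends to all of $\mathcal T$.

**Theorem 6.1.** *Let $\hat f_n$ be any sequence of estimates with $\int\hat f_n=1$ and $\|\hat f_n'\|_p<\infty$, and let $0<a_n=o(n^{\alpha(p)})$. Then for all $T\in\mathcal T$ outside a set of first category,*

$$\limsup_{n\to\infty}\ \frac{\sup_{F\in\mathbf D_p}\sqrt{E_F\,[T(\hat f_n-f)]^2}}{a_n\,\omega_n(T)}=\infty.$$

### 6.2. What remains

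Our lower bounds use second moments, and we make no claim for bounded loss functions. The constant 13 has not been optimized. We also have no formula for the price of a general convex class. Since the price varies along the scale $\mathbf D_p$, such a formula would have to use more than the order of the metric entropy.

## 7. Proofs

### Proof of Theorem 4.3

*The family.* Divide $[0,1]$ into $r$ equal blocks, each block into windows of length $w$, and each window into cells of length $h$. Let $f_0(x)=1+\kappa(\frac12-x)$.

Let $J$ be a cell and $W$ its window. Modify $f_0$ on $W$, keeping it continuous and keeping its values at the ends of $W$. The modified function is constant on $W$ except for a linear fall of $\kappa w$ across the right half of $J$ (sign $+$) or the left half of $J$ (sign $-$). Call the change $z_J^\pm$. It satisfies $\|z_J^\pm\|_2\le\kappa w^{3/2}$.

A configuration $\tau$ selects one cell and one sign in each block. Let $f_\tau$ be $f_0$ plus the $r$ selected changes, plus the constant that makes the integral 1. Then $f_\tau$ is nonincreasing with total fall $\kappa$, so $f_\tau\ge3/4$. Moreover

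$$\|f_\tau'\|_p\le\kappa+2\kappa(w/h)(rh)^{1/p}\le c.$$

Hence $f_\tau\in\mathbf D_p$.

The difference $z_J^+-z_J^-$ is a tent of height $\kappa w$ on $J$. Subtract $(\kappa w/2)1_J$ from it and normalize in $L_2$, and call the result $\psi_J$. The $\psi_J$ are orthonormal, each has mean zero on its cell, and

$$\int\psi_J(z_J^+-z_J^-)=\delta:=\kappa w\sqrt{h/12},\qquad\|z_J^+-z_J^-\|_2^2=4\delta^2. \tag{7.1}$$

*Two consequences of (1.1).* Assume $\lambda<\infty$. Under a density $f\in\mathbf D_p$, write $Z_J=\hat T(\psi_J)-\int\psi_Jf$.

Always $N(\psi)\le\|\psi\|_2/\sqrt n$. Apply (1.1) and Theorem 4.1 to $\psi=\sum_J(E_fZ_J)\psi_J$. The bias of $\hat T(\psi)$ under $f$ is $\|\psi\|_2^2$, so

$$\sum_J(E_fZ_J)^2\le C\lambda^2/n. \tag{7.2}$$

Next, $|\int\psi_Ju|\le\sqrt h\int_J|u'|$, where the variation is taken over the open cell. It follows that $N(\sum_J\pm\psi_J)\le\sqrt h$ for every choice of signs. Averaging the square of (1.1) over independent random signs gives $\sum_JE_fZ_J^2\le C\lambda^2h$.

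By Hölder's inequality we also have $N(\psi_J)\le h^{3/2-1/p}$, so $E_fZ_J^2\le C\lambda^2h^{3-2/p}$ for each $J$. There are $1/h$ cells, and the two bounds together give

$$\operatorname*{Ave}_JE_fZ_J^2\le C\lambda^2h^m. \tag{7.3}$$

*The trade-off.* Fix a configuration $\tau$ and any cell $J$. Let $f_\pm$ be obtained from $f_\tau$ by replacing the selection in the block of $J$ with $(J,\pm)$. Then $\|f_\pm-f_\tau\|_2\le2\kappa w^{3/2}$, so $\int(f_\pm-f_\tau)^2/f_\tau\le w^3$. Under either hypothesis of the theorem, Lemma 2.1 applies to $Y=\hat T(\psi_J)$ with $f=f_\tau$.

By (7.1),

$$\delta=(E_{f_+}Y-E_{f_-}Y)-E_{f_+}Z_J+E_{f_-}Z_J,\qquad \|f_+-f_-\|_2^2\le4\delta^2.$$

Therefore

$$\delta^2\le3(E_{f_+}Z_J)^2+3(E_{f_-}Z_J)^2+Cn\delta^2E_{f_\tau}Z_J^2. \tag{7.4}$$

Average (7.4) over independent, uniformly distributed $\tau$ and $J$. If the sign is also chosen at random, the modified configuration is uniformly distributed, and given that configuration $J$ is uniform among its $r$ selected cells. By (7.2), the first two terms therefore average to at most $C\lambda^2/(nr)$. By (7.3), the last term averages to at most $Cn\delta^2\lambda^2h^m$. Dividing by $\delta^2$ gives

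$$1\le C\lambda^2\Big(\frac1{nrw^2h}+nh^m\Big),$$

which implies (4.1). ∎

### Two lemmas on the smoother

Extend $f\in\mathbf D_p$ to $\mathbf R$ by the constants $f(0+)$ and $f(1-)$, and put $O_s(x)=f(x-s)-f(x+s)$. Since $O_s=|f'|*1_{[-s,s]}$ almost everywhere,

$$\|O_s\|_p\le2cs,\qquad\|O_s\|_\infty\le c(2s)^{1-1/p}. \tag{7.5}$$

In both lemmas $h$ is nonrandom, with $|h'|\le1/2$, and it is constant if $p>2$. For $p\le2$ define $q$ by $1/q=1/p-1/2$, and put $V=\|1/h\|_q$. For $p>2$ put $V=2h^{1/p-3/2}$.

**Lemma 7.1.** *For $g\in L_2$ and $f\in\mathbf D_p$:*

1. *$\|Sg\|_2\le\|g\|_2$ and $\|(Sg)'\|_p\le V\|g\|_2$;*
2. *$\|(Sf)'\|_p\le4c/3$;*
3. *$\|Sf-f\|_2^2\le2\int_0^1O_{h(x)}(x)^2\,dx$.*

**Proof.** For $u=Sg$, equation (4.2) says that $(h^2u')'=u-g$ and $u'(0)=u'(1)=0$.

(1) Taking $\varphi=u$ in (4.2) gives $\|u\|_2\le\|g\|_2$ and $\|hu'\|_2\le\|g\|_2$. For $p\le2$, Hölder's inequality finishes the proof. For $p>2$ we have $\|u''\|_2\le2h^{-2}\|g\|_2$, so

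$$\|u'\|_\infty^2\le2\|u'\|_2\|u''\|_2\le4h^{-3}\|g\|_2^2.$$

Interpolate between this and the bound on $\|u'\|_2$.

(2) Let $u=Sf$ and $v=u'$. As $f$ is bounded, $v$ is Lipschitz, and it vanishes at both ends. For $p<\infty$ and $\eta>0$, let $\theta(y)=y(y^2+\eta)^{p/2-1}$, an increasing function. Integrating by parts and completing the square,

$$\begin{aligned}\int v\,\theta(v)\,dx-\int\theta(v)\,df&=-\int(\theta(v))'(u-f)\,dx\\&=-\int\theta'(v)\,v'\,(h^2v'+2hh'v)\,dx\ \le\ \int h'^2v^2\theta'(v)\,dx.\end{aligned}$$

If $p>2$ the last integral is zero. If $p\le2$ then $y^2\theta'(y)\le y\theta(y)$, so it is at most $\frac14\int v\theta(v)$. In both cases

$$\tfrac34\int v\,\theta(v)\le c\,\|\theta(v)\|_{p/(p-1)}.$$

Letting $\eta\to0$ gives $\|v\|_p\le4c/3$. For $p=\infty$, apply this with finite exponents and pass to the limit.

(3) By (4.2), $Sf$ minimizes $\|g-f\|_2^2+\|hg'\|_2^2$ over $g\in W^{1,2}$. Take for $g(x)$ the average of $f$ over $[x-h(x),x+h(x)]$. This $g$ is Lipschitz and $|g-f|\le O_h$. Almost everywhere,

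$$2hg'=(1+h')\big(f(x+h)-g\big)-(1-h')\big(f(x-h)-g\big).$$

So $|hg'|\le\frac34O_h$, and (3) follows. ∎

**Lemma 7.2.** *Let $\hat f$ be $S$ applied to the empirical distribution of at least $n/2$ observations from $f\in\mathbf D_p$. For every bounded $\psi$,*

$$E\Big(\int\psi(\hat f-f)\Big)^2\le C\,\omega_n(T_\psi)^2\Big(1+n\int_0^1O_{h(x)}(x)^2\,dx+\frac{V^2}n\Big).$$

**Proof.** The bias is $\int\psi(Sf-f)$. It is at most $N(\psi)\|Sf-f\|_*$ in absolute value, and parts (2) and (3) of Lemma 7.1 bound this norm.

By the symmetry of (4.2), $\int\psi\,S\mu=\int S\psi\,d\mu$. So the variance is at most $2\sigma^2/n$, where $\sigma^2=\operatorname{Var}_f(S\psi)$. Put $g=(S\psi-E_fS\psi)f$. Then $\int Sg=\int g=0$ and $\|g\|_2\le\sqrt M\sigma$. By part (1),

$$\sigma^2=\int g\,S\psi=\int\psi\,Sg\le N(\psi)(V+\sqrt n)\sqrt M\,\sigma.$$

Finally, $N(\psi)\le\omega_n(T_\psi)/\kappa$ by Theorem 4.1. ∎

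### Proof of Theorem 5.1, and of Theorem 4.4 for $p\ge2$

Take $h$ constant, so that the rule is affine.

If $p\ge2$, then $\mathbf D_p\subset\mathbf D_2$, so $\int O_h^2\le Ch^2$. Also $V^2\le4h^{2/p-3}$.

If $p\le2$, then (7.5) gives $\int O_h^2\le\|O_h\|_\infty^{2-p}\|O_h\|_p^p\le Ch^{3-2/p}$. Also $V^2=h^{-2}$.

With $h=n^{-2p/(5p-2)}$, Lemma 7.2 bounds the squared price by $Cn^{|p-2|/(5p-2)}$ in both cases.

For $p\ge2$ the matching lower bound was given in section 4.2. For $p<2$, apply the affine case of Theorem 4.3 with this $h$, with $r=1$ and with $w=h^{1-1/p}$. Both terms of (4.1) are then of order $n^{(2-p)/(5p-2)}$. The last assertion of Theorem 5.1 follows because $10p-4<6p+12$ when $p<2$. ∎

### Proof of Theorem 4.4 for $p<2$

We apply Lemma 7.2 conditionally on the first $\lfloor n/2\rfloor$ observations. It is enough to show, uniformly in $f\in\mathbf D_p$, that

$$EV^2\le Cn^{1+2\alpha},\qquad E\int_0^1O_{h(x)}(x)^2\,dx\le Cn^{2\alpha-1}. \tag{7.6}$$

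*The scales.* From the definition of $L$,

$$n^{-1}\le n^{-p/(3p-2)}\le w_L\le4n^{-p/(3p-2)},\qquad w_i\le2\cdot2^{-3pi/2}\quad(i\le L). \tag{7.7}$$

We also have $2h_i\le w_i$ for $i\le L$. Indeed,

$$2h_i/w_i\le2^{i(2p-1)/3}\,n^{-2/(3p+6)},$$

and the right side is at most 1 because $(2p-1)(p+2)\le9p-6$ for $1\le p\le2$. Since $\gamma<1$, it follows that $h_{i-1}\le w_i$ for $1\le i\le L$.

*The pilot statistics.* For an interior cell $Q$ of level $i$, let $D_Q=E\hat D_Q$. By monotonicity,

$$O_{w_i}(x)\le D_Q\le O_{3w_i}(x)\qquad\text{for }x\in Q. \tag{7.8}$$

The variable $\hat D_Q/(3s_i)$ is a sum of $\lfloor n/2\rfloor\ge n/3$ independent terms. Each term is at most $(nw_i)^{-1/2}\le1$ in absolute value and has second moment at most $2M/n$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain

$$E\exp\{\pm(\hat D_Q-D_Q)/(3s_i)\}\le e^M. \tag{7.9}$$

*The first bound in (7.6).* Let $A_i$ be the union of the marked cells of level $i$. At most four cells of a level are not interior. For $i\ge1$, an interior cell is marked only if $D_Q>t_i/2$ or $\hat D_Q-D_Q>t_i/2$.

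By (7.8), (7.5) and Markov's inequality, the cells with $D_Q>t_i/2$ have total length at most $(12cw_i/t_i)^p\le C(nw_i^3)^{p/2}$. By (7.9), the second event has probability at most $e^{M-3i}$. With (7.7),

$$E|A_i|\le4w_i+C(nw_i^3)^{p/2}+e^{M-3i}\le C\,2^{-3pi/2}.$$

This bound is trivially true for $i=0$.

Here $q=2p/(2-p)\ge2$. For a cell $Q$ of level $i$,

$$\int_{\mathbf R}\big(h_i+\tfrac12\operatorname{dist}(x,Q)\big)^{-q}dx=w_ih_i^{-q}+\frac4{q-1}h_i^{1-q}\le5w_ih_i^{-q}.$$

Since $\gamma q=4p/3$, definition (4.3) gives

$$E\int h^{-q}\le5\sum_ih_i^{-q}\,E|A_i|\le Ch_0^{-q}\sum_{i\ge0}2^{-pi/6}\le Ch_0^{-q}.$$

By Jensen's inequality, $EV^2\le Ch_0^{-2}\le Cn^{1+2\alpha}$.

*The second bound in (7.6).* Fix $x$, and let $Q_i$ be its cell at level $i$. Suppose that $i\ge1$ is the first level at which $Q_i$ is unmarked. Then $Q_i$ is interior, $\hat D_{Q_i}\le t_i$, and $h(x)\le h_{i-1}\le w_i$. By (7.8),

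$$O_{h(x)}(x)^2\le O_{h_{i-1}}(x)^p\,D_{Q_i}^{2-p}\le O_{h_{i-1}}(x)^p\big(t_i+|\hat D_{Q_i}-D_{Q_i}|\big)^{2-p}.$$

By (7.9), the last factor has expectation at most $Ct_i^{2-p}$.

If instead every $Q_i$ is marked, then $h(x)\le h_L\le w_L$. By (7.5) and (7.7), $\|O_{w_L}\|_\infty\le Cs_L$. So in this case $O_{h(x)}(x)^2\le C\,O_{h_L}(x)^p\,s_L^{2-p}$.

Sum these bounds over the possible cases, take expectations, and integrate in $x$ using (7.5). This gives

$$E\int_0^1O_{h(x)}(x)^2dx\le C\sum_{i=0}^L(1+i)\,h_i^ps_i^{2-p}\le Ch_0^p\,n^{-(2-p)/3}\sum_{i\ge0}(1+i)\,2^{-i(2-p)(2p/3-1/2)}.$$

The series converges for $1\le p<2$. The factor before it is of order $n^{-1+(2-p)/6-p\alpha}$. This equals $n^{2\alpha-1}$, because $(2-p)/6=(p+2)\alpha$. ∎

### Proof of Theorem 5.2

Let the price be $\lambda<\infty$, and put $k=\log n$. Use the family from the proof of Theorem 4.3 with $w=h=1/r$, where $h$ is the largest power of 2 satisfying $nkh^3\le1$. A configuration is now simply a sign in each cell.

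Let $\phi_J$ be the normalized Haar function on the left half of $J$, positive on the first quarter of $J$ and negative on the second. Then $\int\phi_Jf_\tau$ is $0$ if the sign of $J$ is $+$, and is a number $\delta'\asymp h^{3/2}$ if the sign is $-$. Since $\hat f$ is nonincreasing,

$$Y_J=\frac1{\delta'}\int\phi_J\hat f\ \ge\ 0.$$

Inequality (7.2) holds for the orthonormal system $\phi_J$ as well. Average it over $\tau$ and divide by the number of cells. We obtain a cell $J$, and densities $f_\pm$ whose configurations differ only at $J$, for which the two squared biases sum to at most $C\lambda^2h/n$. Put $Y=Y_J$ and $\eta=\lambda/(\sqrt n\,h)$. Then

$$E_{f_+}Y\le C\eta,\qquad E_{f_-}Y\ge1-C\eta,\qquad E_{f_+}Y^2\le C\eta^2/h,$$

where the last bound is (1.1) for $\phi_J$.

Let $a=f_-/f_+-1$ and $\Lambda=\prod_l(1+a(X_l))$. We have $|a|\le h$ and $E_{f_+}a^2\le h^3$. For large $n$, $kh\le1$, so $(1+a)^k\le1+ka+k^2a^2$. Hence

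$$(E_{f_+}\Lambda^k)^{1/k}\le\exp(nkh^3)\le e.$$

By Hölder's inequality,

$$1-C\eta\le E_{f_+}(Y\Lambda)\le(E_{f_+}Y)^{1-2/k}(E_{f_+}Y^2)^{1/k}(E_{f_+}\Lambda^k)^{1/k}\le C\eta\,h^{-1/k}.$$

As $h^{-1/k}\le e$, we get $\eta\ge C^{-1}$. Thus $\lambda\ge C^{-1}\sqrt n\,h\asymp n^{1/6}(\log n)^{-1/3}$. ∎

### Proof of Theorem 6.1

Let $R_n(T)\in[0,\infty]$ be the numerator in the theorem. It is subadditive and homogeneous, and by Fatou's lemma it is lower semicontinuous on $\mathcal T$. The seminorm $\omega_n(T)\le2c\|T\|$ is continuous. So the sets

$$\mathcal E_k=\{T:\ R_n(T)\le k\,a_n\,\omega_n(T)\text{ for all }n\ge k\}$$

are closed. It suffices to show that each has empty interior.

Suppose not. Then some $\mathcal E_k$ contains a closed ball of radius $\eta>0$ about a functional $T_0=T_{\psi_0}$ with $\psi_0$ bounded. Let $T=T_\psi$, with $\psi$ bounded and $\|T\|=\eta$. For $n\ge k$,

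$$R_n(T)\le R_n(T_0+T)+R_n(T_0)\le k\,a_n\big(\omega_n(T)+2\omega_n(T_0)\big).$$

By Theorem 4.1, $\omega_n(T_0)\le C\|\psi_0\|_2/\sqrt n$. For $u$ of mean zero we have $\|u\|_*\le2\sqrt n\,\|u'\|_p$, so the same theorem gives $\omega_n(T)\ge\kappa\eta/(2\sqrt n)$.

Hence $R_n(T)\le C'a_n\omega_n(T)$, with $C'$ independent of $n$ and $\psi$. By homogeneity this holds for all bounded $\psi$. The price of $\hat f_n$ is then $O(a_n)=o(n^{\alpha(p)})$, contrary to Theorem 4.2. ∎
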